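\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\im}{\Rightarrow}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Done}{\mathsf{Done}}
\newcommand{\Ab}{\mathsf{Ab}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Ver}{\mathsf{Verdict}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\pstr}{\varphi_T^{\mathrm{str}}}
\newcommand{\prel}{\varphi_T^{\mathrm{rel}}}
\newcommand{\pacc}{\varphi_T^{\mathrm{acc}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Assume-Guarantee Synthesis for Contract Signing with Any Number of Signers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study assume-guarantee synthesis (AGS) of contract signing protocols with $n$ signers and a trusted third party (TTP). The model is symbolic, channels between signers may lose messages, and the channels of the TTP have finite but unbounded delay. For two signers and a fixed set of messages, Chatterjee and Raman proved that AGS solutions are \emph{attack-free}: no coalition can meet its own objectives while violating that of another participant. We show the following.
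(a)~For every $n$ and every set of messages, the AGS solutions are exactly the attack-free protocols, under their objectives and a class of variants.
(b)~Under their objectives, an optimistic attack-free protocol exists if and only if $n=2$. For $n=2$ there is a symmetric one, which needs no bound on delays and withstands coalitions that include the TTP.
(c)~If the TTP may leave abort requests unanswered when some signer obtains all signatures, then for every $n$ there are optimistic attack-free protocols with two rounds, or with $3n-3$ messages. Both numbers are optimal.
(d)~If the TTP may answer signers separately and overturn aborts granted to proven cheaters, attack-free protocols can also terminate despite $s\le n-2$ arbitrarily behaving signers, with
$1+\lfloor\frac{n-1}{n-s}\rfloor+\lceil\frac{n-1}{n-s}\rceil$ optimistic rounds, or with $O(n^2/(n-s))$ messages. Among protocols that terminate despite $s$ such signers and are fair against all coalitions of signers, the first bound is exactly optimal and the second is optimal up to a constant factor.
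\end{abstract}

\section{Introduction}

\noindent{\bf Digital contract signing.}
Several signers who distrust each other wish to exchange signatures on a contract over a network. A signer who gives away his signature must obtain the others in return, and a signer who has entered the exchange must be able to leave it. A \emph{trusted third party (TTP)} makes this possible by issuing abort tokens or substitutes for missing signatures. A protocol is \emph{optimistic} if honest signers can complete it without contacting her.

\head{Synthesis of attack-free protocols.}
Chatterjee and Raman~\cite{CR} gave temporal objectives for two signers and the TTP, and applied assume-guarantee synthesis (AGS)~\cite{CH} to them. Their main theorem says that, over a fixed set of messages, every AGS solution is attack-free. They also constructed a symmetric protocol, in which either signer can abort. That protocol needs two further assumptions: the delays on the channels of the TTP have a known bound, and the TTP takes no part in an attack.

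Their theorem is not a formal consequence of the definition of AGS. When some participants deviate, AGS protects an honest one only if \emph{all} the other objectives hold. It therefore says nothing directly about an attack with two victims. Such attacks are the main difficulty when there are more signers.

\head{Existing protocols.}
For $n$ signers on an asynchronous network, of whom $t$ may be dishonest, Baum-Waidner and Waidner~\cite{BW} use $t+2$ rounds. Baum-Waidner~\cite{B} reduced this to $O(1)$ rounds for an honest majority, and to about $2k$ rounds for $t\approx\frac{k}{k+1}n$. The lower bounds we know concern $t=n-1$. Garay and MacKenzie~\cite{GM} showed that linearly many rounds are needed. For protocols described by acyclic graphs, Mauw and Radomirovi\'c~\cite{MR} obtained the exact values of $n+1$ rounds and $\lambda(n)+2n-3$ messages. Here $\lambda(n)=\Theta(n^2)$ is the length of a shortest word that contains all permutations of $n$ letters as subsequences. Related tight message bounds appear in~\cite{MRT,GW}.

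\head{Our contributions.}
We work in a symbolic model with the channels of~\cite{CR}: unreliable between signers, and resilient to and from the TTP.
\begin{enumerate}
\item For every $n$ and every message system, the $n+2$ conditions of AGS are equivalent to the absence of attacks by all $2^{n+1}$ coalitions (Theorem~\ref{th:ags}). This holds for the objectives of~\cite{CR}, and for a class of other objectives under which the TTP gives all signers the same verdict.
\item Under the objectives of~\cite{CR}, no optimistic protocol for $n\ge3$ signers is attack-free (Theorem~\ref{th:no}).
\item Under the same objectives we give a symmetric attack-free protocol for two signers that needs neither of the two further assumptions (Theorem~\ref{th:two}). It uses one new kind of message, a signature locked under a key that its owner must reveal in order to abort.
\item After relaxing the objective of the TTP, as item~2 requires, we give attack-free protocols for every $n$ in which every signer may withdraw (Theorem~\ref{th:many}). With an honest TTP they are fair against all coalitions of signers, and they terminate despite any prescribed number $s$ of arbitrarily behaving signers.
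\item Among protocols with this fairness and termination, ours have the least number of rounds for every $n$ and $s$. Their $\Theta(n^2/(n-s))$ messages are optimal up to a constant factor (Theorem~\ref{th:low}). For $s=0$ they use two rounds or $3n-3$ messages, and no attack-free protocol uses fewer (Theorem~\ref{th:3n}).
\end{enumerate}
Thus the known costs of $n+1$ rounds and $\Theta(n^2)$ messages are the endpoint $s=n-1$ of a trade-off. With fairness against $n-1$ signers throughout, three rounds suffice for $s=1$, and four for every $s\le n/2$. Our round lower bound also covers fairness against fewer signers. When both thresholds equal $t\le n-2$ it exceeds $2t/(n-t)$, so in our model the rate of~\cite{B} cannot be improved.

\head{Related works.}
Doomsday equilibria~\cite{CDFR} and strong secure equilibria~\cite{BRSSB} are solution concepts that quantify over coalitions explicitly. Brice et al.~\cite{BRSSB} identify protocols without attacks with strong secure equilibria, and determine the complexity of the associated problems on finite games. Theorem~\ref{th:ags} shows that for contract signing the much weaker AGS conditions already suffice.

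Several of our tools have earlier sources. The first step in the proof of Theorem~\ref{th:ags} follows the argument of~\cite{CR} that the signers cannot violate the objective of the TTP. A signature that is completed by a secret is the idea of adaptor signatures~\cite{Aum}, and revealing a secret to renounce an earlier state is familiar from payment channels~\cite{PD}. Numbered promises, and overturning the abort of a signer who is caught continuing, come from~\cite{BW}. Saving rounds by relying on many honest signers is due to~\cite{B}. Our lower bounds extend abort chaining~\cite{GM,MuR,MRT} to a TTP that may wait for a quorum. A protocol with $3(n-1)$ messages was known for synchronous networks~\cite{ZOL}. None of our proofs depends on a cited result.

\section{Multi-party Contract Signing Protocols}

In this section we define participants, traces and protocols, and the predicates from which the objectives are built.

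\head{Participants.}
The participants are the signers $N=\{1,\dots,n\}$, where $n\ge2$, and the TTP $T$. A nonempty set $I\subseteq N$ of \emph{initiators} is fixed.

\head{Messages.}
A \emph{message system} specifies, for each participant $p$ and finite set $S$ of messages, the set $C_p(S)\supseteq S$ of messages that $p$ can compose after receiving $S$. We say that $p$ then \emph{knows} these messages. Each map $C_p$ is monotone. The system distinguishes:
\begin{itemize}
\item a \emph{signature} $\sigma_i\in C_i(\emptyset)$ for each signer $i$;
\item the \emph{requests}, which are the only messages that may be addressed to $T$;
\item for each signer, disjoint sets of \emph{abort tokens} and \emph{resolve tokens}. A resolve token is the TTP's substitute for the signatures of the other signers.
\end{itemize}

\head{Channels and traces.}
A \emph{move} either sends a known message to another participant or is idle. An \emph{event} is a move or the receipt of a message. A \emph{trace} is an infinite sequence of events such that every participant moves infinitely often, distinct receipts match distinct earlier sends, $T$ sends nothing before her first receipt, and every message to or from $T$ is received. Messages between signers may be lost. A \emph{run} is a finite prefix of a trace. The \emph{view} of a participant is the sequence of his or her events, with the names of senders and addressees.

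\head{A protocol model.}
A \emph{protocol} gives each participant, at each finite view, a nonempty set of permitted moves. A signer outside $I$ who has received nothing is permitted to idle. A participant who makes only permitted moves is \emph{honest}, and otherwise \emph{deviates}. Any run extends to a trace in which a chosen set of its honest participants stay honest and the others only idle.

\head{Predicates.}
Each of the following is an LTL formula $\Diamond p$, where $p$ stays true once it is true.
\begin{itemize}
\item $\Start_i$: signer $i$ sends a message to another signer.
\item $\Act_i$: signer $i$ sends or receives a message; he is then \emph{active}.
\item $\Done_i$: signer $i$ knows $\sigma_1,\dots,\sigma_n$; he is then \emph{done}.
\item $\Ab_i$ and $\Res_i$: signer $i$ receives from $T$ an abort token, respectively a resolve token. Either token is a \emph{verdict}.
\item $\Out_i$: some signer other than $i$ knows $\sigma_i$ or receives a resolve token from $T$.
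\item $\Req$: the TTP receives a request.
\end{itemize}
Put $\Ver=\bigvee_i(\Ab_i\vee\Res_i)$. On a trace, $\Ab_i$, $\Res_i$ and $\Req$ are determined by the view of $T$. Signer $i$ \emph{has the contract} if $\Done_i\vee\Res_i$. We assume that every message system satisfies \emph{consent}: in a trace in which $i$ sends nothing, $\Out_i$ is false.

\head{Optimistic runs.}
A run is \emph{optimistic} if all signers are honest in it, it contains no event of $T$ and no send to $T$, and all signers are done at its end. A protocol is optimistic if it has such a run. The run takes $r$ \emph{rounds} if it has the form $S_1D_1\cdots S_rD_r$, where each $S_k$ consists of moves and each $D_k$ of receipts. Its number of \emph{messages} is its number of sends.

\section{LTL Specifications for the Participants}

\noindent{\bf Specification for the signers.}
Let
\[
\Good_i=\Done_i\vee(\Res_i\wedge\neg\Ab_i)\vee(\Ab_i\wedge\neg\Out_i).
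\]
The objective of signer $i$ is $\varphi_i=\Start_i\wedge\Good_i$ if $i\in I$, and $\varphi_i=(\Act_i\im\Good_i)$ otherwise.

For $n=2$ and one initiator, over the messages of~\cite{CR}, these are the objectives of the originator and the recipient there. The recipient's objective in~\cite{CR} is triggered by the evidence of origin. This makes no difference, since an active recipient without that evidence has only received abort tokens, and satisfies $\Good_i$ by consent.

\head{Specification for the TTP.}
The verdicts are unanimous if
\[
\Un=\bigwedge_{i,j\in N}\Big(\big(\Ab_i\im(\Ab_j\wedge\neg\Res_j)\big)\wedge\big(\Res_i\im(\Res_j\wedge\neg\Ab_j)\big)\Big)
\]
holds. The objective of~\cite{CR}, written for $n$ signers, is the \emph{strict objective}
\[
\pstr=\Un\wedge(\Req\im\Ver).
\]
More generally, a \emph{unanimous objective} is one of the form
\begin{equation}\label{eq:un}
\varphi_T=\Un\wedge\psi\wedge\Big(\Req\im\big(\Ver\vee\textstyle\bigvee_i\Done_i\big)\Big),
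\end{equation}
where $\psi$ is any property of the view of $T$. Taking $\psi=(\Req\im\Ver)$ gives $\pstr$. The conditions that~\cite{CR} imposes on a ``reasonable'' TTP can also be included in $\psi$.

\head{Fairness and timeliness.}
We also consider signers who disregard their own objectives. Both of the following definitions concern traces in which $T$ is honest.
\begin{itemize}
\item A protocol is \emph{$f$-fair} if, whenever at most $f$ signers deviate and a signer $j$ has the contract, every honest signer $i\ne j$ has the contract and receives no abort token.
\item A protocol is \emph{$s$-timely} if, whenever at most $s$ signers deviate, every active honest signer obtains the contract or an abort token.
\end{itemize}

\section{Protocol Co-synthesis}

\noindent{\bf An attack model.}
For $Y\subseteq N\cup\{T\}$, a \emph{$Y$-attack} is a trace in which the participants outside $Y$ are honest, the objectives of all members of $Y$ hold, and the objective of some participant outside $Y$ fails. A protocol is \emph{attack-free} if there is no $Y$-attack for any $Y$, including $Y=\emptyset$.

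\head{Assume-guarantee synthesis.}
A protocol is an \emph{AGS solution} if:
\begin{enumerate}
\item[(G1)] for each participant $p$, every trace in which $p$ is honest satisfies $\big(\bigwedge_{q\ne p}\varphi_q\big)\im\varphi_p$; and
\item[(G2)] every trace in which all participants are honest satisfies all objectives.
\end{enumerate}

\subsection{Assume-guarantee Solutions are the Attack-Free Protocols}

The following theorem extends the main theorem of~\cite{CR}. Its proof turns an attack with several victims into one with a single victim, or into a failure with no deviation at all.

\begin{theorem}[AGS equals attack-freeness]\label{th:ags}
For every $n\ge2$, every message system and every unanimous objective of the TTP, a protocol is an AGS solution if and only if it is attack-free.
\end{theorem}

\begin{proof}
Condition (G1) says that there is no attack by all participants but one, and (G2) says that there is no $\emptyset$-attack. So an attack-free protocol is an AGS solution.

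Conversely, suppose that $\tau$ is a $Y$-attack on an AGS solution. Let $B\neq\emptyset$ be the set of participants whose objectives fail in $\tau$. All of them are honest. We use the following observation.
\begin{itemize}
\item[$(*)$] If there is no verdict in $\tau$ and no signer is done, then all signers are honest.
\end{itemize}
Indeed, every $\Good_i$ is then false. A signer in $Y$ must therefore be an inactive non-initiator, and such a signer is honest.

\emph{Step 1. $T\notin B$.}
Suppose $T\in B$. If $\Un\wedge\psi$ fails, prefix $\tau$ with events in which every signer delivers his signature to every other signer. By monotonicity the result is a trace. All signer objectives hold in it, and the view of $T$ is unchanged. This contradicts (G1) for $T$. Otherwise the last conjunct of (\ref{eq:un}) fails. Then all participants are honest by $(*)$, which contradicts (G2).

\emph{Step 2. If $i\in B$, then no other signer ever knows $\sigma_i$.}
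Suppose that $j\ne i$ knows $\sigma_i$ at some point. There insert events in which the signers other than $i$ give each other their signatures and $j$ gives them $\sigma_i$. Let each of them also send a message to $i$ that is lost. Their objectives now hold. The views of $i$ and $T$ are unchanged, and signers who were done remain so. Hence $\varphi_T$ still holds. Since $\Out_i$ was already true, $\varphi_i$ still fails. This contradicts (G1) for $i$.

\emph{Step 3.} Two cases remain.
\begin{itemize}
\item \emph{Case 1. There is a verdict.}
By Step~1, $\Un$ holds. Together with Step~2 this gives $\Good_i$ for all $i\in B$. So every member of $B$ is an initiator for whom only $\Start_i$ fails. Let all members of $B$ but one send a message to another signer, and let these messages be lost. Exactly one objective now fails, that of an honest signer. This contradicts (G1).
\item \emph{Case 2. There is no verdict.}
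If a signer $j$ is done, then $B=\{j\}$ by Steps~1 and~2, contradicting (G1). So no signer is done, and $\varphi_T$ implies that $T$ receives nothing. She then only idles, and is honest. By $(*)$ all signers are honest too, contradicting (G2).\qed
\end{itemize}
\end{proof}

In~\cite{CR} even deviating signers send the four main messages in a fixed order. The proof applies under that restriction as well. With two signers and one initiator, Steps~2 and~3 need no insertions, and Step~1 only needs the signers to run the main exchange.

\subsection{Failure of the Strict Objective for Three Signers}

We next show that no choice of messages yields an optimistic solution for the strict objective beyond two signers.

\begin{theorem}[The strict objective fails for $n\ge3$]\label{th:no}
Let $n\ge3$ and $\varphi_T=\pstr$. In every message system, no optimistic protocol is attack-free. Equivalently, no AGS solution is optimistic.
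\end{theorem}

\begin{proof}
Suppose that an attack-free protocol has an optimistic run $\pi$.

\emph{Step 1. One signer can supply abort tokens for everyone.}
Consider a trace in which all participants are honest and all messages between signers are lost. An initiator $i$ satisfies $\Good_i$, so by consent he receives something, necessarily from $T$. Hence $T$ receives a request. The first request $q$ that she receives was sent by a signer $o$ who had received nothing. Thus $q\in C_o(\emptyset)$.

Now let $T$ be honest and receive only $q$, while the signers exchange their signatures. All signer objectives hold, so $\pstr$ holds, and $T$ gives all signers the same verdict. She has the same view in a trace in which $q$ is the only message sent by any signer. In that trace consent excludes $\Res_o$. So $C_T(\{q\})$ contains an abort token for every signer.

\emph{Step 2. Choosing a victim.}
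Say that a signer $x$ has \emph{released} in a prefix $K$ of $\pi$ if $K$ can be extended to a run in which another signer knows $\sigma_x$, without further events of $x$ and without $T$ sending a resolve token. Deviations are allowed in the extension. By consent nobody has released in the empty prefix, while everybody has released in $\pi$. The shortest prefix in which $x$ has released ends with a send by $x$. Indeed, a last event of another participant could be made part of the extension, and a last receipt or idle move of $x$ could be omitted.

Take two signers other than $o$, and the shortest prefix $K$ in which one of them has released. Its last event belongs to only one signer. So we can name them $x$ and $y$ such that $x$ has released in $K$ and $y$ has not.

\emph{Step 3. The attack.}
Let $Y$ consist of all participants except $x$. After $K$, signer $o$ delivers $q$ to $T$, who sends abort tokens to all signers. The coalition then performs the extension that witnesses the release of $x$, omitting any sends to $x$. Its signers pool their signatures and $\sigma_x$. All objectives of $Y$ hold, including $\pstr$.

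Signer $x$ stays honest, and after $K$ he receives only his abort token. If this gave him $\sigma_y$, then the delivery of $q$ and of that token would witness that $y$ has released in $K$. So $x$ is not done. He is active, has no resolve token, and $\Out_x$ holds. Hence $\varphi_x$ fails, a contradiction. The last assertion follows from Theorem~\ref{th:ags}.\qed
\end{proof}

\section{A Symmetric Protocol for Two Signers}

If both signers can abort, either may do so secretly and then continue the exchange. In~\cite{CR} the TTP guards against this by consulting the originator within a deadline. We instead make the abort token unlock the signature of a signer who continues.

\head{Messages.}
Only signer $i$ initially knows his promise $p_i$, his key $k_i$, his locked signature $e_i$, and $\sigma_i$. Anyone can form and split tuples, and can obtain $\sigma_i$ from $e_i$ and $k_i$. The requests are $k_1$, $k_2$ and $\langle p_1,p_2\rangle$. From $k_j$ the TTP can compose $\mathit{abort}(k_j)$, which is an abort token for either signer and reveals $k_j$. From $p_1$ and $p_2$ she can compose a resolve token. Nothing else can be composed. As in~\cite{CR}, a recipient can check what a message is, so $e_i$ models a verifiable encryption of $\sigma_i$.

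\head{The protocol $P_{\mathrm{sym}}$.}
Both signers are initiators. Signer $i$, whose partner is $j$, takes these steps in order.
\begin{enumerate}
\item As his first move, he sends $p_i$ to $j$.
\item Once he knows $p_j$, he sends $e_i$ to $j$.
\item Once he knows $e_j$, he sends $\sigma_i$ to $j$.
\end{enumerate}
At any move after step~1 he may \emph{withdraw}, and after a fixed number of idle moves he must do so unless he is done. Before step~2 he withdraws by sending $k_i$ to $T$. After step~2 he withdraws by sending $\langle p_1,p_2\rangle$. From then on he only idles.

The TTP answers her first request and ignores all others. If it is $k_j$, she sends $\mathit{abort}(k_j)$ to both signers. Otherwise she sends both a resolve token.

\begin{theorem}[Symmetric protocol over resilient channels]\label{th:two}
In this message system, $P_{\mathrm{sym}}$ is attack-free for the strict objective, and has an optimistic run of three rounds. If $T$ is honest, an honest signer meets his objective whatever the other signer does.
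\end{theorem}

\begin{proof}
The three steps give the optimistic run. An honest $T$ satisfies $\pstr$ on every trace. Hence $\pstr$ would hold in any attack, whether or not $T$ belongs to the coalition. It suffices to prove $\pstr\im\varphi_i$ on all traces in which $i$ is honest.

Clearly $\Start_i$ holds. Suppose that $i$ is never done. Then he withdraws, and by $\pstr$ there is a unanimous verdict. If it is a resolve, $\Good_i$ holds. If it is an abort, no resolve token is issued, and there are three cases.
\begin{itemize}
\item \emph{Case 1. He withdrew before step 2.} He never sends $e_i$ or $\sigma_i$. So $\Out_i$ is false and $\Good_i$ holds.
\item \emph{Case 2. He withdrew between steps 2 and 3.} He never sends $k_i$ or $\sigma_i$. Again $\Out_i$ is false and $\Good_i$ holds.
\item \emph{Case 3. He withdrew after step 3.} He never sends $k_i$, so his token reveals $k_j$. He knows $e_j$ and is therefore done, contrary to our supposition.\qed
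\end{itemize}
\end{proof}

\section{Protocols for Any Number of Signers}

In this section we fix $0\le s\le n-1$ and put $h=n-s$. We construct a protocol $P_{n,s}$ in which the TTP waits for a quorum of $h$ signers before she aborts.

\head{The number of rounds.}
Let $(a_1,a_2,\dots)$ be $(1,1,1,\dots)$ if $h=1$, and $(h,1,h-1,1,h-1,\dots)$ if $h\ge2$. Put $c(k)=a_1+\dots+a_k$, with $c(0)=0$. Then $c(k)$ is the least sum of positive integers $b_1,\dots,b_k$ such that
\begin{equation}\label{eq:b}
b_1\ge h\qquad\text{and}\qquad b_{j-1}+b_j\ge h\quad(2\le j\le k).
\end{equation}
Indeed, the $a_j$ satisfy (\ref{eq:b}). Minimality is clear for $h=1$, and for $h\ge2$ it follows by grouping the sum as $b_1+(b_2+b_3)+(b_4+b_5)+\cdots$.

For $h\ge2$ we have $c(2q-1)=qh$ and $c(2q)=qh+1$ for $q\ge1$. Hence, for $f\ge1$,
\begin{equation}\label{eq:R}
R(f,h):=1+\min\{k: c(k)>f\}=
\begin{cases}
f+2&\text{if } h=1,\\
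1+\lfloor f/h\rfloor+\lceil f/h\rceil&\text{if } h\ge2.
\end{cases}
\end{equation}
In this section $R=R(n-1,h)$. Note that $R\ge2$, with equality when $s=0$.

\head{Messages.}
Only signer $i$ initially knows his promises $m_i^1,\dots,m_i^{R-1}$ and $m_i^R=\sigma_i$. Anyone can form and split tuples. The requests are $q_i^\ell$ for $i\in N$ and $1\le\ell\le R$, and only $i$ can create $q_i^\ell$. We call $\ell$ its \emph{level}. For $\ell\ge2$ the request contains $m_j^{\ell-1}$ for all $j\in N$, and $i$ must know these to create it.

The TTP can compose a \emph{poll}. She can compose an abort token for $i$ from a request $q_i^\ell$ with $\ell<R$, and resolve tokens from any request of level at least~$2$. Nothing else can be composed. This system satisfies consent.

\head{The signers.}
Signer $i$ starts at level~$1$. He passes from level $\ell<R$ to level $\ell+1$ as soon as he knows $m_j^\ell$ for all $j$. He makes the finitely many sends of one of the two schedules below, each as soon as he can, and never sends $m_i^r$ before reaching level~$r$.
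\begin{itemize}
\item \emph{Broadcast schedule.} All signers are initiators. For $r=1,\dots,R$, signer $i$ sends $m_i^r$ to every other signer.
\item \emph{Ring schedule.} Signer~$1$ is the initiator. A tuple is passed $(R+1)(n-1)$ times along the cycle $1,2,\dots,n,1,\dots$. Each holder $i$ adds $m_i^r$ for all $r$ up to his level.
\end{itemize}
The first move of an initiator is his first scheduled send. Apart from that, a signer may \emph{withdraw} at any move. He then sends $q_i^\ell$ to $T$, where $\ell$ is his level, and afterwards keeps that level and only idles. He must withdraw when polled. He must also withdraw after a fixed number of idle moves made while active, unless he is done.

\head{The TTP.}
The following quantities are defined from the view of $T$, whether or not she is honest. Let $Q$ be the set of signers $i$ for which she has received some $q_i^\ell$. Let $\ell_i$ be the level of the first such request, and let $M=\max_{i\in Q}\ell_i$. A signer $i\in Q$ is \emph{exposed} if $\ell_i\le M-2$; he then stays exposed. Let $L$ be the set of unexposed members of $Q$.

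An honest $T$ polls all signers on her first receipt. She keeps a set $A$ of aborted signers, initially empty. Each time $Q$ grows, and until she has resolved, she applies the first of these rules whose condition holds, if any.
\begin{enumerate}
\item \emph{Resolve rule.} If $M\ge2$ and every member of $A$ is exposed, she sends a resolve token to every signer outside $A$.
\item \emph{Abort rule.} If $|L|\ge h$ or $Q=N$, she sends an abort token to every member of $L\setminus A$ and adds these signers to $A$.
\end{enumerate}

\head{The objective of the TTP.}
The \emph{accountable objective} $\pacc$ is the conjunction of two conditions.
\begin{enumerate}
\item[(A1)] If some signer receives a resolve token, then $\Res_i\wedge\neg\Ab_i$ holds for every signer $i$ who is never exposed.
\item[(A2)] Every signer $i$ who enters $Q$ and is never exposed receives a verdict, unless $\ell_i<R$ and some signer is done.
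\end{enumerate}
For $s=0$ we also consider the \emph{relaxed objective} $\prel$. It is the unanimous objective (\ref{eq:un}) in which $\psi$ says that there is a verdict if $\ell_i=2$ for some $i$. It differs from $\pstr$ in one respect only: abort requests, that is, first requests of level~$1$, may remain unanswered if some signer obtains all signatures.

We first show that the objective of the TTP protects each honest signer. We then show when an honest TTP meets it.

\begin{lemma}\label{lem:signer}
In every trace in which signer $i$ is honest, he is never exposed and $\pacc\im\varphi_i$ holds.
\end{lemma}

\begin{proof}
Signer $i$ creates at most one request. If $i\in Q$, then $\ell_i$ is his final level, and no $m_i^r$ with $r>\ell_i$ ever leaves him. A request of level $M\ge2$ contains $m_i^{M-1}$. So $\ell_i\ge M-1$, and $i$ is not exposed.

Assume $\pacc$. An honest initiator satisfies $\Start_i$, so we may suppose that $i$ is active and never done. Then he withdraws and enters $Q$. If $\ell_i<R$, he never sends $\sigma_i$, so no signer is done. Thus (A2) gives him a verdict whatever his level. If any signer receives a resolve token, (A1) gives $\Good_i$. Otherwise $i$ receives an abort token, which can be composed only if $\ell_i<R$. Then $\Out_i$ is false and $\Good_i$ holds.\qed
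\end{proof}

\begin{lemma}\label{lem:count}
If $T$ is honest and a signer enters $Q$ with level $R$, then she resolves at that moment or has resolved before. In particular, she can compose every token that the abort rule asks for.
\end{lemma}

\begin{proof}
Let $x$ be the first such signer, and suppose that $T$ has not yet resolved. We must show that all members of $A$ have level at most $R-2$. Assume $A\ne\emptyset$, and let $k$ be the largest value of $M$ at an earlier application of the abort rule.

Each earlier application had $x\notin Q$, and hence $|L|\ge h$. Just after an application with $M=j$, the set $A$ contains $L$. So it contains a signer of level $j$ and at least $h$ signers of levels $j-1$ and $j$. It contains no signer of higher level.

At the first application with $M=j\ge2$, the resolve rule did not apply. So $A$ already had a member of level at least $j-1$, and some previous application had $M=j-1$. Therefore every value $1,\dots,k$ of $M$ occurred at an application.

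It follows that the numbers $b_j$ of members of $A$ of level $j\le k$ are positive and satisfy (\ref{eq:b}). Since $x\notin A$, we get $c(k)\le|A|\le n-1<c(R-1)$. Hence $k\le R-2$.\qed
\end{proof}

\begin{lemma}\label{lem:ttp}
Let $T$ be honest. Then (A1) holds. Condition (A2) holds if at most $s$ signers deviate, and also if every deviating signer meets his objective.
\end{lemma}

\begin{proof}
When $T$ resolves, all members of $A$ are exposed, all other signers are sent a resolve token, and no further abort is granted. This gives (A1).

Suppose that $i$ enters $Q$, is never exposed, and receives no verdict. Then $T$ never resolves, so $\ell_i<R$ by Lemma~\ref{lem:count}. After the last growth of $Q$ we have $i\in L\setminus A$. So the abort rule did not apply then, and the final sets satisfy $|L|<h$ and $Q\ne N$.

Every honest signer is polled and withdraws, and by Lemma~\ref{lem:signer} he ends up in $L$. Hence more than $s$ signers deviate, which proves the first assertion about (A2). Moreover, a signer $y\notin Q$ deviates. He is active because he was polled, and he receives no verdict. If $\varphi_y$ holds, he is done, and the exception in (A2) applies to $i$.\qed
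\end{proof}

\begin{theorem}[Attack-free protocols for all $n$]\label{th:many}
For all $n\ge2$ and $0\le s\le n-1$, with $R=R(n-1,n-s)$, the following assertions hold.
\begin{enumerate}
\item With either schedule, $P_{n,s}$ is attack-free, and hence an AGS solution, for the objective $\pacc$. For $s=0$ the same holds for $\prel$.
\item With either schedule, $P_{n,s}$ is $(n-1)$-fair and $s$-timely.
\item $P_{n,s}$ has an optimistic run of $R$ rounds with the broadcast schedule, and one of $(R+1)(n-1)$ messages with the ring schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
For assertion~1, take a trace in which the members of $Y$ meet their objectives and all other participants are honest. If $T\in Y$, then $\pacc$ holds by assumption. Otherwise it holds by Lemma~\ref{lem:ttp}. By Lemma~\ref{lem:signer} all honest signers meet their objectives, so the trace is not an attack.

Now let $s=0$, so that $R=2$ and nobody is ever exposed. Under $\Un$, condition (A1) is automatic, and (A2) is equivalent to the other two conjuncts of $\prel$. Thus $\prel$ is equivalent to $\Un\wedge\pacc$. An honest $T$ aborts only when $Q=N$. She then aborts all signers and never applies a rule again. If she resolves, then $A=\emptyset$. So she always satisfies $\Un$, and the preceding argument applies to $\prel$.

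For assertion~2, timeliness follows from Lemmas~\ref{lem:ttp} and~\ref{lem:signer}. For fairness, let $T$ and $i$ be honest and let $j\ne i$ have the contract. If $\Res_j$ holds, apply (A1). If $j$ is done, then $i$ has reached level $R$, so no abort token for $i$ can be composed. Either $i$ is done, or he sends $q_i^R$. In the latter case he obtains a resolve token by Lemma~\ref{lem:count} and (A1).

Assertion~3 is immediate for the broadcast schedule. On the ring, number the successive holders $0,1,2,\dots$. Holders $(r-1)(n-1),\dots,r(n-1)$ are $n$ distinct signers. By induction on $r\le R$, each of them has reached level $r$, so the tuple contains every $m_j^r$ once the last of them has added his own. Holder $R(n-1)$ is therefore done, and the remaining $n-1$ messages inform the others.\qed
\end{proof}

Since $R+1\le2(n-1)/h+3$, the ring schedule uses $O(n^2/(n-s))$ messages. A set of more than $s$ signers may be able to keep an honest signer waiting forever. By assertion~1 it can do so only by violating the objective of one of its members, and by assertion~2 it does not obtain the contract.

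\section{Optimality of the Protocols}

The next two theorems hold in every message system. They place no restriction on how the TTP decides, whom she contacts, or how long she waits. We prove them in the Appendix.

\begin{theorem}[The cost of timeliness]\label{th:low}
Let $1\le f\le n-1$ and $0\le s\le n-1$. Every optimistic run of an $f$-fair and $s$-timely protocol takes at least $R(f,n-s)$ rounds. If $f=n-1$, it has at least $(n-1)^2/(3(n-s))$ messages.
\end{theorem}

\begin{theorem}[The cost of attack-freeness]\label{th:3n}
Whatever the objective of the TTP, every optimistic run of an attack-free protocol takes at least two rounds and has at least $3n-3$ messages.
\end{theorem}

Together with Theorem~\ref{th:many}, these results show that the least number of rounds of an attack-free (for $\pacc$), $(n-1)$-fair and $s$-timely protocol is exactly
\[
1+\Big\lfloor\frac{n-1}{n-s}\Big\rfloor+\Big\lceil\frac{n-1}{n-s}\Big\rceil\quad\text{for } s\le n-2,
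\]
and $n+1$ for $s=n-1$. The two schedules of $P_{n,0}$ attain the two bounds of Theorem~\ref{th:3n}.

\section{Conclusion}

For unanimous objectives of the TTP, assume-guarantee synthesis characterizes attack-free contract signing with any number of signers. The strict objective admits optimistic solutions only for two signers, where it admits a symmetric one over resilient channels. Weaker objectives admit solutions for all $n$, and we determined the exact number of rounds for each degree of timeliness under fairness against all coalitions of signers. Our results are symbolic and do not address abuse-freeness. For $0<s<n-1$ the exact number of messages remains open.

\begin{thebibliography}{99}
\bibitem{Aum} L.~Aumayr, O.~Ersoy, A.~Erwig, S.~Faust, K.~Host\'akov\'a, M.~Maffei, P.~Moreno-Sanchez, and S.~Riahi. Generalized channels from limited blockchain scripts and adaptor signatures. In \emph{ASIACRYPT}, 2021.
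\bibitem{B} B.~Baum-Waidner. Optimistic asynchronous multi-party contract signing with reduced number of rounds. In \emph{ICALP}, 2001. Full version: IACR ePrint 2001/044.
\bibitem{BW} B.~Baum-Waidner and M.~Waidner. Round-optimal and abuse-free optimistic multi-party contract signing. In \emph{ICALP}, 2000.
\bibitem{BRSSB} L.~Brice, J.-F.~Raskin, M.~Sassolas, G.~Scerri, and M.~van den Bogaard. Pessimism of the will, optimism of the intellect: Fair protocols with malicious but rational agents. arXiv:2405.18958, 2024.
\bibitem{CDFR} K.~Chatterjee, L.~Doyen, E.~Filiot, and J.-F.~Raskin. Doomsday equilibria for omega-regular games. In \emph{VMCAI}, 2014.
\bibitem{CH} K.~Chatterjee and T.~A.~Henzinger. Assume-guarantee synthesis. In \emph{TACAS}, 2007.
\bibitem{CR} K.~Chatterjee and V.~Raman. Assume-guarantee synthesis for digital contract signing. arXiv:1004.2697, 2010.
\bibitem{GM} J.~A.~Garay and P.~MacKenzie. Abuse-free multi-party contract signing. In \emph{DISC}, 1999.
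\bibitem{GW} R.~Guerraoui and J.~Wang. Optimal fair computation. In \emph{DISC}, LNCS 9888, pages 143--157, 2016.
\bibitem{MR} S.~Mauw and S.~Radomirovi\'c. Generalizing multi-party contract signing. arXiv:1501.03868, 2015.
\bibitem{MRT} S.~Mauw, S.~Radomirovi\'c, and M.~Torabi Dashti. Minimal message complexity of asynchronous multi-party contract signing. In \emph{CSF}, pages 13--25, 2009.
\bibitem{MuR} A.~Mukhamedov and M.~D.~Ryan. Fair multi-party contract signing using private contract signatures. \emph{Information and Computation}, 206, 2008.
\bibitem{PD} J.~Poon and T.~Dryja. The Bitcoin Lightning Network: Scalable off-chain instant payments. Manuscript, 2016.
\bibitem{ZOL} J.~Zhou, J.~A.~Onieva, and J.~Lopez. A synchronous multi-party contract signing protocol improving lower bound of steps. In \emph{IFIP SEC}, 2006.
\end{thebibliography}

\section{Appendix}

Fix an optimistic run $\pi$. A \emph{cut} is a set of its events that contains a prefix of each view and, with each receipt, the matching send. Listed in the order of $\pi$, a cut is a run in which everyone is honest.

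\head{Abort chains.}
Fix an $f$-fair and $s$-timely protocol, with $1\le f\le n-1$, and put $h=n-s$. A \emph{chain} of length $m\ge1$ consists of cuts $K_1\subseteq\dots\subseteq K_m$ and disjoint nonempty sets $G_1,\dots,G_m$ of signers such that:
\begin{enumerate}
\item[(C1)] $|G_1|\ge h$, $|G_{k-1}|+|G_k|\ge h$ for $2\le k\le m$, and $\sum_k|G_k|\le f$;
\item[(C2)] each member of $G_k$ is active in $K_k$ and, if $k<m$, has the same view in $K_{k+1}$ as in $K_k$;
\item[(C3)] some signer $z\notin G_1$ sends nothing in $K_1$.
\end{enumerate}
Write $G=\bigcup_kG_k$ and $X=N\setminus G$. The set $X$ is nonempty.

\begin{lemma}[Chain lemma]\label{lem:chain}
For every chain, the following assertions hold.
\begin{enumerate}
\item No member of $G_m$ is done in $K_m$.
\item If $K\supseteq K_m$ is a cut in which the members of $G_m$ have the same views as in $K_m$, then some send of $\pi$ by a member of $X$ lies outside $K$.
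\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{$k$-replay} is a finite sequence $\beta$ of events of $T$ and of $G_1\cup\dots\cup G_k$ with these properties:
\begin{itemize}
\item every receipt matches a send in $\beta$, and signers receive only from $T$;
\item $T$ follows the protocol, starting from the empty view;
\item each member of $G_j$ follows the protocol, starting from his view in $K_j$.
\end{itemize}
For every cut $K\supseteq K_k$, the sequence $K\beta$ is a run, by monotonicity of knowledge. Its only possible deviators are members of sets $G_j$, $j\le k$, whose views in $K$ and $K_j$ differ.

We construct, by induction on $k$, a $k$-replay $\beta_k$ in which every member of $G_k$ receives an abort token. Let $\beta_0$ be empty and $G_0=\emptyset$. By (C2), the signers in $H=G_{k-1}\cup G_k$ are honest in $K_k\beta_{k-1}$. Extend this run to a trace in which $H$ and $T$ stay honest, the others idle, and no further message between signers is delivered. Since $|H|\ge h$, at most $s$ signers deviate. So after finitely many events every member of $G_k$ has the contract or an abort token. Stop there, and delete the new idle moves and receipts of the signers outside $H$. This yields a run $K_k\beta_k$, where $\beta_k$ is a $k$-replay.

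No member of $G_k$ has the contract in this run.
\begin{itemize}
\item \emph{Case 1. $k=1$.} Signer $z$ has sent nothing, so consent applies.
\item \emph{Case 2. $k\ge2$.} Only members of $G_1\cup\dots\cup G_{k-2}$ have deviated, and there are at most $f$ of them. An honest member of $G_{k-1}$ has an abort token. Apply $f$-fairness to an extension with no further deviators.
\end{itemize}
So all members of $G_k$ have abort tokens. This completes the induction and proves assertion~1.

For assertion~2, suppose that $K$ contains all sends of $\pi$ by members of $X$. Add to $K$ all events of $\pi$ that belong to members of $G$. The result $K'$ is a cut. In it the members of $G$ are done, and the members of $X$ have the same views as in $K$.

Extend $K'\beta_m$ with $X$ and $T$ honest, $G$ idle, and no delivery between signers. At most $f$ signers deviate, so by fairness some $x\in X$ obtains the contract. As before we get a run $K'\beta_m\gamma$ in which $x$ has the contract, where $\gamma$ consists of events of $X$ and $T$ only.

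Then $K\beta_m\gamma$ is also a run, with the same views for $X$ and $T$. In it $x$ has the contract, the members of $G_m$ are honest and have abort tokens, and at most $f$ signers deviate. This contradicts $f$-fairness.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:low}]
\emph{Rounds.}
Let $\pi=S_1D_1\cdots S_rD_r$, and let $P_j$ be its prefix that ends with $S_j$. By consent every signer sends something in $\pi$. Let $u\ge1$ be least such that every signer has sent in $P_u$, and let $z$ be a signer whose first send is in $S_u$. Put $m=r-u$, and suppose that $r<R(f,h)$.
\begin{itemize}
\item \emph{Case 1. $m=0$.}
Delete from $\pi$ the sends of $z$, and the receipts in $D_r$ of all other signers. In the resulting run only $z$ can have deviated, and he is done although he has sent nothing. If he stays silent, then by consent no other signer ever has the contract. This contradicts fairness.
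\item \emph{Case 2. $m\ge1$.}
Since $m\le R(f,h)-2$, we have $c(m)\le f\le n-1$ by (\ref{eq:R}). Choose disjoint sets $G_1,\dots,G_m\subseteq N\setminus\{z\}$ with $|G_k|=a_k$, and let $G_{m+1}=X$ consist of the remaining signers. Let $K_1$ consist of all events before $S_u$ and the events of $G_1$ in $S_u$. For $2\le k\le m+1$, let $K_k$ consist of $P_{u+k-2}$ and the events of $G_k$ in $D_{u+k-2}S_{u+k-1}$.

These are increasing cuts. For $k\le m$, a member of $G_k$ has the same view in $K_k$, in $K_{k+1}$ and in $P_{u+k-1}$, where he is active. So the first $m$ cuts and sets form a chain. But $K_{m+1}$ contains all sends of $X$, since $u+m=r$. This contradicts Lemma~\ref{lem:chain} (assertion~2).
\end{itemize}

\emph{Messages.}
Let $f=n-1$. We adapt the usual greedy argument for words that contain all permutations. Reorder $\pi$, keeping all views, so that the moves of each signer come directly after his preceding receipt, or at the start if there is none. Sends only move earlier relative to receipts, so this is again an optimistic run. Number its receipts $1,\dots,\mu$. Now let $P_t$ denote the prefix that ends just before receipt $t+1$, with $P_\mu=\pi$. The view of a signer changes from $P_t$ to $P_{t+1}$ only if receipt $t+1$ is his.

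Let $t_0$ be least such that every signer has sent in $P_{t_0}$. Let $z$ be the owner of receipt $t_0$, or any signer if $t_0=0$. Remove from $P_{t_0}$ the moves of $z$ after that receipt, or all his moves if $t_0=0$. This gives a cut $K_1$ in which $z$ sends nothing and all other signers are active.

For $k=1,2,\dots$, as long as $c(k)\le n-1$, proceed as follows. If $k\ge2$, put $K_k=P_{t_{k-1}}$. The set $U=N\setminus(\{z\}\cup G_1\cup\dots\cup G_{k-1})$ has $n-1-c(k-1)\ge a_k$ members. Let $G_k$ consist of the $a_k$ members of $U$ whose next receipts after $P_{t_{k-1}}$ come latest, a missing receipt counting as infinitely late. The cuts and sets chosen so far form a chain. By Lemma~\ref{lem:chain} (assertion~1) no member of $G_k$ is done in $K_k$, so each has a next receipt. Let $t_k+1$ be the number of the first of these. The views of $G_k$ are then unchanged in $P_{t_k}$, as (C2) requires for the next step.

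Each member of $U\setminus G_k$ has a receipt with number in $(t_{k-1},t_k]$. Hence $t_k-t_{k-1}\ge n-1-c(k)$. Since $c(k)\le kh$, summing gives
\[
\mu\ \ge\ \sum_{k\ge1}\max(0,\,n-1-kh)\ \ge\ \frac{(n-1)^2}{2h}-\frac{n-1}{2}.
\]
The last inequality holds because the trapezoid rule overestimates the integral of a convex function. Every signer receives a message, so also $\mu\ge n-1$. Therefore $\frac32\mu\ge(n-1)^2/(2h)$, as required.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:3n}]
The \emph{past} of an event of $\pi$ is the least cut that contains it. For a signer $x$, let $d_x$ be the receipt at which he becomes done. By consent its past contains a send of every other signer. Let $g_x$ be the first event of $x$ whose past has this property. It is a receipt, and it is not later than $d_x$.

We claim that $g_x$ lies in the past $K$ of $d_y$ for every $y\ne x$. Suppose not, and let $K_x$ be the past of the last event of $x$ in $K$. Then some signer $z\ne x$ sends nothing in $K_x$. Extend $K$ as follows. The signers other than $x$ pool their signatures, with $y$ supplying $\sigma_x$. Each sends a message to $x$ that is lost, and then idles. Their objectives hold. Signer $x$ and the TTP stay honest, and from now on $x$ receives only from $T$.

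The same events of $x$ and $T$ extend $K_x$ to a trace in which $z$ sends nothing. By consent, $x$ never has the contract in that trace, and hence in neither. But in the extension of $K$ he is active and $\Out_x$ holds. This is an attack by $N\setminus\{x\}$, which proves the claim.

By the claim, $x$ sends a message after the receipt $g_x$, and that message is received. So $\pi$ takes at least two rounds. Let $g_v$ be the earliest of the events $g_x$, and $d_w$ the earliest of the events $d_y$. No $g_x$ is later than $d_w$. We count three disjoint sets of receipts.
\begin{itemize}
\item The past of $g_v$ contains, for each $z\ne v$, the receipt of a message sent by $z$. These $n-1$ receipts are not later than $g_v$.
\item The $n-1$ receipts $g_x$ with $x\ne v$ are later than $g_v$ and not later than $d_w$.
\item The $n-1$ receipts $d_y$ with $y\ne w$ are later than $d_w$.
\end{itemize}
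Hence $\pi$ has at least $3n-3$ messages.\qed
\end{proof}

\end{document}
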